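# The Initial Condensation of Convolutional Neural Networks: A Short Proof by Norm Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhou, Li and Xu showed that a wide two-layer convolutional neural network (CNN) with small initialization condenses early in training: its kernels move far from their initial values and align with one direction determined by the data. Their proof solves the linearized dynamics and compares it with the true trajectory in every singular direction. In this work, we give a proof that needs neither step. We show that the parameter norm grows at essentially the largest possible rate. The mean value theorem then provides a time at which a single inequality yields both conclusions. The only probabilistic estimates are two applications of Markov's inequality. We recover the full theorem, including the lower bound on the effective time, almost surely and for any number of input channels.

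## 1 Introduction

The scale of initialization strongly affects what a neural network learns. When the initial weights are small, the input weights of different neurons tend to gather along a few directions, so that a wide network behaves like a much narrower one. This effect is called condensation [1], and it is one proposed explanation for the good generalization of over-parameterized networks.

For CNNs, the objects that condense are the kernels. Zhou et al. [2] proved this for two-layer networks as the number of hidden channels tends to infinity. Within an effective time $T_{\rm eff}$, the relative change of the kernels diverges, and the kernels align with the top right singular vector of a data matrix $Z$.

This work gives a short, self-contained proof of their theorem. In the initial stage, the growth rate of the parameter norm is essentially a Rayleigh quotient of $Z$, so it is at most the top singular value $\lambda_1$. One linear functional of the parameters does grow at rate $\lambda_1$. Hence the quotient is nearly maximal at some instant, and this forces alignment. If we first add a suitable constant to the squared norm, near-maximality also forces the kernels to be much larger than they were initially. Both conclusions thus follow without approximating the trajectory.

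## 2 Related works

For fully-connected networks, Maennel et al. [3] described the early alignment of ReLU neurons, and Luo et al. [1] located the condensed regime in a phase diagram. Zhou et al. [4] related the condensed directions to the activation function, and Chen et al. [5] proved initial condensation for wide two-layer networks with smooth activations. Chen, Luo and Wang [6] refined this result for tanh-like activations. The proofs in [5, 6] compare training with the explicit solution of the linearized dynamics.

Such a comparison also underlies the early-phase analyses of Stöger and Soltanolkotabi [7] and Lyu et al. [8]. Chen et al. [9, Section 3.1] formulate it as a general lemma for a fixed vector field near a saddle point. To use that route here, one must prove the comparison uniformly in the growing dimension, and also control the largest channel in order to bound $T_{\rm eff}$.

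For CNNs, the closest work is [2], whose arXiv version we follow. The setting, the theorem and the definition of $T_{\rm eff}$ are due to that paper. Our Lemma 1 is a form of its remainder estimate, which we prove afresh, and our functional $p_\beta$ is the fastest mode of its linear solution. Xiang and Chakraborty [10] study alignment in a different setting, namely ReLU CNNs on signal–noise data.

Two classical ideas enter our argument. Playing the growth of a linear functional against the growth of the norm goes back to Novikoff's analysis of the perceptron [11]. The link between norm growth and a Rayleigh-type quotient is also standard, and is used for two-homogeneous networks by Kumar and Haupt [12]. Our contribution is to show that these ideas, applied to a shifted norm, replace the entire comparison with the linearized trajectory.

## 3 Preliminaries

### 3.1 Some Notations

We write $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product, with matrices treated as vectors. The operator norm is $\|\cdot\|_{2\to2}$, and $\odot$ is the entrywise product. Asymptotic notation refers to $M\to\infty$, and every $o(1)$ term is deterministic.

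### 3.2 Problem Setup

The training set consists of images $x_i\in\mathbb R^{W_0\times H_0\times C_0}$ and labels $y_i\in\mathbb R$, $i\in[n]$. The network has $m\times m$ filters and $M$ hidden channels. Set
$$N=(W_0-m+1)(H_0-m+1),\qquad d=C_0m^2+1 .$$
Let $X_i\in\mathbb R^{N\times d}$ be the patch matrix of $x_i$. It has one row for each filter position, listing the $C_0m^2$ entries of that patch followed by a $1$.

Channel $\beta\in[M]$ has kernel and bias $\varepsilon w_\beta\in\mathbb R^d$ and output weights $\varepsilon a_\beta\in\mathbb R^N$, where $\varepsilon=\varepsilon(M)>0$ is the initialization scale. With the activation $\sigma$ acting entrywise, the outputs and the loss are
$$F_i=\sum_{\beta=1}^M\big\langle \varepsilon a_\beta,\ \sigma(\varepsilon X_iw_\beta)\big\rangle,\qquad R_S=\frac1{2n}\sum_{i=1}^n(F_i-y_i)^2 .$$
The weights $(\varepsilon w_\beta,\varepsilon a_\beta)$ start from independent $\mathcal N(0,\varepsilon^2)$ entries and follow the gradient flow of $R_S$. Thus the normalized parameters $\theta_\beta=(w_\beta,a_\beta)$ are independent standard Gaussian vectors at time $0$. We collect them as
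$$\theta_W=[w_1,\dots,w_M],\qquad \theta_a=[a_1,\dots,a_M],\qquad \theta=(\theta_W,\theta_a).$$

## 4 Theory

We work under the hypotheses of [2], omitting its lower bound on the data, which we do not need.

**Assumption 1 (Activation).** We have $\sigma\in C^2(\mathbb R)$, $\sigma(0)=0$, $\sigma'(0)=1$, and $|\sigma'|,|\sigma''|\le C_L$ for a constant $C_L$.

**Assumption 2 (Data).** The training set and the filter size do not depend on $M$. All pixels and labels are at most $c$ in absolute value, where $c\ge1$.

**Assumption 3 (Scale).** The ratio $-\log\varepsilon^2/\log M$ converges to a number $\gamma$. Equivalently, $\varepsilon^2=M^{-\gamma+o(1)}$.

Define
$$Z=\frac1n\sum_{i=1}^n y_iX_i .$$
Let $\lambda_1\ge\lambda_2$ be its two largest singular values, with $\lambda_2=0$ if $Z$ has rank one. Choose unit vectors $u_1,v_1$ with $Zv_1=\lambda_1u_1$ and $Z^\top u_1=\lambda_1v_1$.

**Assumption 4 (Spectral gap).** $\Delta\lambda:=\lambda_1-\lambda_2>0$.

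The components of the kernels along $v_1$ form the vector $\theta_{W,v_1}=(\langle w_\beta,v_1\rangle)_{\beta\in[M]}$. As in [2], set
$$\tau=\frac{\gamma-1}4,\qquad \phi(t)=\sup_{0\le s\le t}\max_{\beta\in[M]}\|\theta_\beta(s)\|,\qquad T_{\rm eff}=\inf\{t>0: M\varepsilon^2\phi(t)^3>M^{-\tau}\}.$$

**Theorem 1 (Zhou et al. [2]).** *Let Assumptions 1–4 hold with $\gamma>1$, and let $C_0\ge1$ be arbitrary. The following statements hold with probability one, however the initializations for different $M$ are coupled. For every $\eta_0>0$ and all sufficiently large $M$,*
$$T_{\rm eff}>\frac1{\lambda_1}\Big(\frac{\gamma-1}4-\eta_0\Big)\log M. \tag{1}$$
*Moreover,*
$$\lim_{M\to\infty}\ \sup_{t\in[0,T_{\rm eff}]}\frac{\|\theta_W(t)-\theta_W(0)\|}{\|\theta_W(0)\|}=+\infty \tag{2}$$
*and*
$$\lim_{M\to\infty}\ \sup_{t\in[0,T_{\rm eff}]}\frac{\|\theta_{W,v_1}(t)\|}{\|\theta_W(t)\|}=1. \tag{3}$$

The ratio in (3) is read as $0$ if $\theta_W(t)=0$. Theorem 1 contains the statement in [2], which has probability $1-\delta$ for any $\delta\in(0,1)$, requires $\eta_0>(\gamma-1)/100$, and has an extra negative term $\lambda_1^{-1}\log(1/4)$ in (1). The case $C_0>1$ is stated there without proof.

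The complete proof is in Appendix A. It follows the shifted energy $Q=M\log^2M+\|\theta\|^2$. At a time when $Q$ grows at nearly the maximal rate $2\lambda_1$, we obtain
$$\|Z\theta_W\|^2\ \ge\ \big(\lambda_1^2-o(1)\big)\big(M\log^2M+\|\theta_W\|^2\big).$$
The left side never exceeds $\lambda_1^2\|\theta_W\|^2$. So the shift is negligible against $\|\theta_W\|^2$, which gives (2). Also, $Z$ stretches $\theta_W$ almost maximally, which gives (3). The table compares the ingredients of the two proofs.

| | Proof in [2] | This proof |
|---|---|---|
| Linearized system | solved in all singular directions | one scalar equation |
| Nonlinear error | Duhamel comparison, carried through both ratios | one small constant in two differential inequalities |
| Initialization | a maximal bound, and Bernstein's inequality for the norm and for three moments per direction | Markov's inequality, twice |
| Limits (2) and (3) | two separate arguments | one inequality |

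## 5 Conclusion

We have derived the initial condensation of two-layer CNNs from the growth of the parameter norm. The norm grows as fast as the data matrix allows, and it can do so only if the kernels align. The convolutional structure enters only through the patch matrices, and the spectral gap only in the last step.

## Appendix A. Two-Layer CNNs with Any Number of Channels

### A.1 GD Dynamics

In the normalized parameters, the gradient flow is
$$\dot w_\beta=\frac1n\sum_{i=1}^n(y_i-F_i)\,X_i^\top\big(\sigma'(\varepsilon X_iw_\beta)\odot a_\beta\big),\qquad 
\dot a_\beta=\frac1n\sum_{i=1}^n(y_i-F_i)\,\frac{\sigma(\varepsilon X_iw_\beta)}{\varepsilon}. \tag{4}$$
The vector field is $C^1$, and $\varepsilon^2\int_0^t\|\dot\theta\|^2\,ds$ is at most the initial loss. Hence the solution exists for all $t\ge0$.

Put $\Phi=(M^{1+\tau}\varepsilon^2)^{-1/3}$, so that $T_{\rm eff}$ is the first time at which some $\|\theta_\beta\|$ passes the level $\Phi$. Since $\gamma=1+4\tau$,
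$$\Phi=M^{\tau+o(1)},\qquad M\varepsilon^2\Phi^3=M^{-\tau},\qquad \varepsilon\Phi^2=M^{-1/2+o(1)}. \tag{5}$$

**Lemma 1 (Remainder).** *There is a deterministic $\rho=\rho(M)\to0$ such that, for $0\le t<T_{\rm eff}$ and all $\beta\in[M]$,*
$$\|\dot w_\beta-Z^\top a_\beta\|+\|\dot a_\beta-Zw_\beta\|\le\rho. \tag{6}$$

*Proof.* Let $B=c\sqrt{Nd}$, so that $\|X_i\|_{2\to2}\le B$. Assumption 1 gives
$$|\sigma(s)|\le C_L|s|,\qquad |\sigma'(s)-1|\le C_L|s|,\qquad |\sigma(s)-s|\le C_Ls^2 .$$
Before $T_{\rm eff}$, every $\|\theta_\beta\|$ is at most $\Phi$, so $|F_i|\le C_LBM\varepsilon^2\Phi^2$. The two vectors multiplying $y_i-F_i$ in (4) have norm at most $C_LB\Phi$. They differ from $X_i^\top a_\beta$ and $X_iw_\beta$, respectively, by at most $C_LB^2\varepsilon\Phi^2$. Dropping $F_i$ and then making these two replacements turns the right sides of (4) into $Z^\top a_\beta$ and $Zw_\beta$. Thus (6) holds with
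$$\rho=2C_LB^2\big(C_LM\varepsilon^2\Phi^3+c\,\varepsilon\Phi^2\big),$$
which tends to $0$ by (5). ∎

### A.2 Estimates on the Initial Parameters

Set $\ell=\log M$, and define $p=(p_\beta)_{\beta\in[M]}$ by
$$p_\beta=\langle w_\beta,v_1\rangle+\langle a_\beta,u_1\rangle .$$

**Lemma 2 (Initialization).** *The event*
$$G_M=\Big\{\max_{\beta\in[M]}\|\theta_\beta(0)\|\le\ell\ \text{ and }\ \|p(0)\|^2\ge M\Big\}$$
*has probability $1-O(M^{-2})$.*

*Proof.* The number $K=\mathbb E\,e^{3\|\theta_1(0)\|}$ is finite and independent of $M$. By Markov's inequality and a union bound, the first condition fails with probability at most $MKe^{-3\ell}=KM^{-2}$. The $p_\beta(0)$ are independent $\mathcal N(0,2)$ variables, and $\mathbb E\,e^{-p_\beta(0)^2/2}=3^{-1/2}$. So the second condition fails with probability at most $e^{M/2}\,\mathbb E\,e^{-\|p(0)\|^2/2}=(e/3)^{M/2}$. ∎

By the Borel–Cantelli lemma, which needs no independence across $M$, almost surely $G_M$ holds for all large $M$. From now on we assume that $G_M$ holds and that $M$ is large. The rest of the argument is deterministic.

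### A.3 Lower Bound on Effective Time

Define the shifted energies
$$Q_\beta=\ell^2+\|\theta_\beta\|^2,\qquad Q=\sum_{\beta=1}^MQ_\beta=M\ell^2+\|\theta_W\|^2+\|\theta_a\|^2 .$$
Since $2\|\theta_\beta\|\le Q_\beta$, Lemma 1 gives, for $t<T_{\rm eff}$,
$$\dot Q_\beta\le4\langle a_\beta,Zw_\beta\rangle+\rho\,Q_\beta. \tag{7}$$

**Proposition 1.** *We have*
$$T_{\rm eff}>T:=\frac1{2\lambda_1+\rho}\log\frac{\Phi^2}{2\ell^2}=\Big(\frac\tau{\lambda_1}+o(1)\Big)\log M .$$

*Proof.* Since $4\langle a_\beta,Zw_\beta\rangle\le2\lambda_1Q_\beta$ and $Q_\beta(0)\le2\ell^2$, integrating (7) gives
$$Q_\beta(t)\le2\ell^2e^{(2\lambda_1+\rho)t}\qquad(0\le t\le T_{\rm eff}). \tag{8}$$
If $T_{\rm eff}$ is finite, then by continuity some channel has $\|\theta_\beta(T_{\rm eff})\|\ge\Phi$. For this channel $Q_\beta(T_{\rm eff})>\Phi^2$, so (8) forces $T_{\rm eff}>T$. The asymptotic formula for $T$ follows from (5). ∎

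### A.4 Proof of Theorem 1

Proposition 1 gives (1). We prove (2) and (3) together.

*Step 1: the norm grows at rate $\lambda_1$.* On $[0,T]$, Lemma 1 gives $|\dot p_\beta-\lambda_1p_\beta|\le\rho$. Multiplying by $e^{-\lambda_1t}$ and integrating, we get
$$|e^{-\lambda_1t}p_\beta(t)-p_\beta(0)|\le\rho/\lambda_1 .$$
Hence $\|p(t)\|\ge(1-\rho/\lambda_1)\sqrt M\,e^{\lambda_1t}$. Since $\|p\|^2\le2\|\theta\|^2$ and $\rho\to0$,
$$Q(t)\ge\|\theta(t)\|^2\ge\tfrac14Me^{2\lambda_1t}\qquad(0\le t\le T). \tag{9}$$

*Step 2: this rate is attained at some instant.* We have $Q(0)\le2M\ell^2$. By (9) and the mean value theorem for $\log Q$, there is $t_*\in(0,T)$ with
$$\frac{\dot Q(t_*)}{Q(t_*)}\ge2\lambda_1-\frac{\log(8\ell^2)}T .$$
Summing (7) over $\beta$, we conclude that at time $t_*$
$$\mu\,Q\le2\langle\theta_a,Z\theta_W\rangle,\qquad\text{where }\ \mu:=\lambda_1-\frac\rho2-\frac{\log(8\ell^2)}{2T}. \tag{10}$$
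Since $\ell=\log M$ and $T$ is of order $\log M$, we have $\mu\to\lambda_1$. In particular, $\mu>0$.

*Step 3: at that instant the kernels have condensed.* The right side of (10) is at most $\mu\|\theta_a\|^2+\mu^{-1}\|Z\theta_W\|^2$. Cancelling $\mu\|\theta_a\|^2$ and multiplying by $\mu$, we obtain, at time $t_*$,
$$\mu^2\big(M\ell^2+\|\theta_W\|^2\big)\ \le\ \|Z\theta_W\|^2\ \le\ \lambda_1^2\|\theta_{W,v_1}\|^2+\lambda_2^2\big(\|\theta_W\|^2-\|\theta_{W,v_1}\|^2\big).$$
In particular, $\theta_W(t_*)\ne0$. Dividing by $\|\theta_W(t_*)\|^2$ and using $\|\theta_W(0)\|^2\le M\ell^2$ gives
$$\mu^2\,\frac{\|\theta_W(0)\|^2}{\|\theta_W(t_*)\|^2}+(\lambda_1^2-\lambda_2^2)\left(1-\frac{\|\theta_{W,v_1}(t_*)\|^2}{\|\theta_W(t_*)\|^2}\right)\ \le\ \lambda_1^2-\mu^2\ \longrightarrow\ 0. \tag{11}$$
Both terms on the left are nonnegative, so both tend to $0$. Recall that $t_*<T_{\rm eff}$. The first term gives (2) by the triangle inequality. The second gives (3), because $\lambda_1>\lambda_2$ and the ratio in (3) never exceeds $1$. ∎

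**Remark.** In Steps 1–3, $T$ may be replaced by any $T'\le T$ with $T'/\log\log M\to\infty$. Thus (2) and (3) also hold on $[0,\kappa\log M]$ for every fixed $\kappa>0$.

## Appendix B. Rate of Condensation

This appendix is not needed for Theorem 1. The proof in [2] also exhibits polynomial rates, and the estimates above give the same exponents.

**Proposition 2.** *On $G_M$, for large $M$, there is $t_1\in(T/2,T)$ such that*
$$\frac{\|\theta_W(t_1)\|}{\|\theta_W(0)\|}\ge M^{\frac{\gamma-1}8+o(1)},\qquad 
\left(1-\frac{\|\theta_{W,v_1}(t_1)\|^2}{\|\theta_W(t_1)\|^2}\right)^{1/2}\le M^{-\frac{\gamma-1}8\frac{\Delta\lambda}{\lambda_1}+o(1)} .$$

*Proof.* Repeat Step 2 on $[T/2,T]$, bounding $Q(T/2)$ by (8). This gives $t_1\in(T/2,T)$ at which
$$(\lambda_1-o(1))\|\theta\|^2\le2\langle\theta_a,Z\theta_W\rangle\le2\lambda_1\|\theta\|\,\|\theta_W\| .$$
By (9), $\|\theta_W(t_1)\|\ge\frac13\|\theta(t_1)\|\ge\frac16\sqrt M\,e^{\lambda_1t_1}$. The first claim follows from $\|\theta_W(0)\|\le\sqrt M\,\ell$ and $e^{\lambda_1T/2}=M^{\tau/2+o(1)}$.

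Next let $\hat w_\beta=(I-v_1v_1^\top)w_\beta$ and $\hat a_\beta=(I-u_1u_1^\top)a_\beta$. Since $(I-u_1u_1^\top)Z=Z(I-v_1v_1^\top)$, this pair also satisfies (6). Moreover, $\|Z\hat w_\beta\|\le\lambda_2\|\hat w_\beta\|$. The derivation of (8) therefore gives $\|\hat w_\beta(t_1)\|^2\le2\ell^2e^{(2\lambda_2+\rho)t_1}$. Hence
$$1-\frac{\|\theta_{W,v_1}(t_1)\|^2}{\|\theta_W(t_1)\|^2}=\frac{\sum_\beta\|\hat w_\beta(t_1)\|^2}{\|\theta_W(t_1)\|^2}\le72\,\ell^2e^{(\rho-\Delta\lambda)T}=M^{-\tau\Delta\lambda/\lambda_1+o(1)},$$
which is the second claim. ∎
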